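# How Many Neurons Does a Polynomial Extreme Learning Machine Need? A Sharp Threshold From the Affine Normal Flow

Claude

*Autonomous unpublished manuscript*

***Abstract*— An extreme learning machine (ELM) with polynomial activation uses $n$ random neurons $(\omega\cdot x+b)^s$. Liu, Lin, Fang, and Xu showed that it learns at an almost optimal rate when the neurons span all polynomials of a suitable degree $s$. This paper determines what happens with fewer neurons, for inputs in $[0,1]^d$, $d\ge2$, and unrestricted output weights. We prove the following: 1) consistency has a sharp threshold at $n_c=c_d\,s^d/(\log s)^{(d+1)/2}$, and we identify $c_d$; 2) below the threshold, the estimator converges to the regression function outside a deterministic convex region and to zero inside it, and this region shrinks by the affine normal flow as neurons are added; and 3) above the threshold, the optimal exponent of the learning rate is multiplied by exactly $1-(n_c/n)^{2/(d+1)}$.**

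***Index Terms*— Affine normal flow, extreme learning machine (ELM), generalization capability, Müntz approximation, sharp threshold.**

## I. Introduction

A learning system can generalize only as well as its hypothesis space can approximate. In an extreme learning machine (ELM) [1], this space is random, since the hidden parameters are drawn once and only the output weights are fitted. Liu, Lin, Fang, and Xu [2], [3] asked whether this randomness harms generalization and how many neurons are needed.

One of their models is unusual. Its activation is a power whose degree $s$ grows with the sample size, while its hidden parameters remain uniform on a fixed cube. Their proof of an almost optimal rate [2, Th. 1] identifies the hypothesis space with all polynomials of degree at most $s$, which requires $n\ge\binom{s+d}{d}$ neurons. For smaller $n$, three questions arise.

(Q1) How many random neurons of degree $s$ are needed for consistency?

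(Q2) What does the machine learn when it has too few?

(Q3) How fast does it learn when it has just enough?

The aim of this paper is to answer all three. Let the cube $[-1,1]^d$ shrink with normal speed equal to the $(d+1)$st root of its Gauss curvature, for a time proportional to $(n/s^d)^{2/(d+1)}\log s$. We prove that the machine is blind on exactly the part of the input space that is still covered. If the body disappears early, the unused fraction of the time determines the learning rate.

Earlier upper bounds for random features give sufficient numbers of neurons [4], [5]. Recent results include Sobolev rates for sigmoidal features [6] and spectral rates for Fourier features [7]. Lower bounds obtained by counting dimensions, as in [8], cannot detect the present failure, which occurs with $n=s^{d-o(1)}$. The closest analytic results belong to Müntz theory: the Clarkson–Erdős–Schwartz bounds on the terms of a bounded exponential sum [9], [10], and the multivariate uniqueness sets of Korevaar and Hellerstein [11]. The affine normal flow also governs convex hull peeling [12]. To our knowledge, neither the threshold nor the limit shape found here has appeared for random features or Müntz systems.

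Several classical ideas enter the proofs. These are Müntz duality [10], the maximal term method for gap series [13], Landau's trace argument [14], and the touching argument for viscosity solutions [15].

Section II introduces the model and the flow. Section III derives the answers to (Q1)–(Q3) from two propositions, which are proved in Section IV. Section V concludes the paper.

## II. Polynomial ELM: Model and Geometry

Fix $d\ge2$ and let $X=[0,1]^d$. As in [2], let $(\omega_j,b_j)$ be independent and uniform on $[0,1]^{d+1}$, and set

$$\mathcal M_{n,s}=\operatorname{span}\{(\omega_j\cdot x+b_j)^s:1\le j\le n\}.$$

A sample of size $m$ is drawn independently from a distribution $\rho$ on $X\times[-M,M]$, where $M\ge1$. The marginal on $X$ is uniform, and $f_\rho$ is the regression function. The estimator $f_{\rm ELM}\in\mathcal M_{n,s}$ is the Moore–Penrose least squares solution, and $\pi_M$ denotes truncation to $[-M,M]$. For $r>0$, let $\mathcal F^r$ be the unit ball of the Hölder space of order $r$ on $X$. We write $\|\cdot\|_p$ for the $L^p(X)$ norm, $|E|$ for volume, and $x=(x',x_d)$.

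We use the following result of Andrews [16], [17]. There is a unique smooth family of convex bodies $K_t$, $0<t<T<\infty$, with positive principal curvatures $\kappa_l$, whose boundaries move inward with speed

$$v=(\kappa_1\cdots\kappa_{d-1})^{1/(d+1)},$$

and which converge to $[-1,1]^d$ as $t\to0$ and to a point as $t\to T$. This is the *affine normal flow* of the cube. By uniqueness, $K_t$ is invariant under sign changes of the coordinates, so the final point is $0$. We put $K_t=\emptyset$ for $t\ge T$.

The threshold also involves the open solid of revolution

$$\Omega=\{y:\ |y'|<\sqrt2\cos\alpha,\ \ y_d=\alpha+\sin\alpha\cos\alpha,\ \ |\alpha|<\pi/2\}.$$

Its volume is $|\Omega|=2^{(d+1)/2}V_{d-1}V_{d+1}/V_d$, where $V_k$ is the volume of the unit ball of $\mathbf R^k$. With $L=\log s$, define

$$n_c=\frac{(d+1)|\Omega|}{(2\pi)^d}\,s^d\Big(\frac TL\Big)^{(d+1)/2}.$$

Throughout, $s\to\infty$ and $n/n_c\to(t_*/T)^{(d+1)/2}$ for some $t_*\in(0,\infty)$. Equivalently,

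$$\Theta:=\frac{n}{(d+1)s^d}=(1+o(1))\frac{|\Omega|}{(2\pi)^d}\Big(\frac{t_*}{L}\Big)^{(d+1)/2}.\tag{1}$$

Finally, set

$$\gamma=\max\{0,\,1-T/t_*\}.$$

Positive constants $c,C$ may change from line to line and do not depend on $s$.

## III. What Can Polynomial ELM Learn With Few Neurons?

We need the following known estimate [18, Th. 11.3].

*Lemma 1:* Conditionally on the neurons,

$$\mathbf E\|\pi_Mf_{\rm ELM}-f_\rho\|_2^2\le CM^2\frac{n(\log m+1)}m+8\inf_{g\in\mathcal M_{n,s}}\|g-f_\rho\|_2^2 .$$

The positive results rest on a statement about annihilating measures.

*Proposition 1:* Each assertion below holds on events of probability at least $1-\exp(-s^c)$. It holds uniformly over these events and over all real measures $\nu$ on $X$ of total variation at most $1$ that annihilate $\mathcal M_{n,s}$.

1) If $0<t<\min\{t_*,T\}$ and $f\in C(X)$ vanishes on $X\cap K_t$, then $\int f\,d\nu\to0$.
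2) If $0<\beta<\gamma$, then $|\int f\,d\nu|\le Cs^{-r\beta}$ for all $f\in\mathcal F^r$.

For the negative results, call $g\in\mathcal M_{n,s}$ *moderate* if $|\{x\in X:|g(x)|>L^d\}|\le L^{-d}$. Networks of bounded $L^2$ norm are moderate for large $s$.

*Proposition 2:* Each assertion below holds uniformly over all moderate $g$, on events of probability tending to $1$.

1) If $t_*<t<T$, then $\sup_{X\cap K_t}|g|\to0$.
2) If $\gamma<\beta<1$, there is a fixed cube $Q\subset X$ on which $g$ differs by at most $\exp(-s^\beta)$ from a polynomial of degree at most $4s^\beta$.

### A. Main Results

*1) The Blind Region:* Let $\Pi$ be the orthogonal projection of $L^2(X)$ onto $\mathcal M_{n,s}$.

***Theorem 1:*** For every $f\in L^2(X)$,

$$\|\Pi f-f\,1_{X\setminus K_{t_*}}\|_2\to0\quad\text{in probability}.$$

*Proof:* By linearity and density, it suffices to treat two cases. First let $f$ be supported in $K_t$ with $t_*<t<T$. Since $\Pi f$ is moderate, Proposition 2 gives $\|\Pi f\|_2^2=\int f\,\Pi f\to0$.

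Next let $f$ be continuous and vanish on $X\cap K_t$ with $t<\min\{t_*,T\}$. The measure $(f-\Pi f)\,dx$ has bounded total variation and annihilates $\mathcal M_{n,s}$. Proposition 1 gives $\|f-\Pi f\|_2^2=\int f(f-\Pi f)\to0$. ∎

*2) The Approximation Rate:*

***Theorem 2:*** For $r>0$ and $2\le p\le\infty$,

$$\sup_{f\in\mathcal F^r}\ \inf_{g\in\mathcal M_{n,s}}\|f-g\|_p=s^{-r\gamma+o(1)},$$

where $o(1)$ tends to zero in probability.

*Proof:* The upper bound is trivial if $\gamma=0$. Otherwise it follows from Proposition 1 and the Hahn–Banach theorem.

For the lower bound, fix $\beta\in(\gamma,1)$ and take $Q$ from Proposition 2. Let $f_*(x)=c\Lambda^{-r}\sin(\Lambda x_1)\in\mathcal F^r$, where $\Lambda=Cs^\beta$ with $C$ large. Let $P$ have degree at most $4s^\beta$. On every segment crossing $Q$ parallel to the first axis, at least half of the periods of $f_*$ contain no sign change of $P$. On a half-period within each of these, $Pf_*\le0$. Hence both $P$ and $\pi_MP$ are at $L^2(Q)$ distance at least $cs^{-r\beta}$ from $f_*$. By Proposition 2, with probability tending to $1$,

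$$\min\{\|g-f_*\|_2,\ \|\pi_Mg-f_*\|_2\}\ge cs^{-r\beta}\quad\text{for all moderate }g.\tag{2}$$

Take $g=\Pi f_*$ and let $\beta\downarrow\gamma$. ∎

*3) The Generalization Error:* We keep the number of neurons prescribed in [2] and let the degree satisfy (1). Expectations are over both the neurons and the sample.

***Theorem 3:*** Let $n=[m^{d/(d+2r)}]$. For every fixed $\rho$,

$$\mathbf E\|\pi_Mf_{\rm ELM}-f_\rho1_{X\setminus K_{t_*}}\|_2^2\to0.\tag{3}$$

Moreover,

$$\sup_{\rho:\,f_\rho\in\mathcal F^r}\mathbf E\|\pi_Mf_{\rm ELM}-f_\rho\|_2^2=m^{-\frac{2r}{2r+d}\gamma+o(1)}.\tag{4}$$

*Proof:* We have $s=m^{1/(2r+d)+o(1)}$, so Lemma 1 and Proposition 1 give the upper bound in (4).

Let $\|\cdot\|_{\mathbf z}$ be the empirical $L^2$ norm. The sets $\{|g|>L^d\}$, $g\in\mathcal M_{n,s}$, form a class of VC dimension $O(n)$. Their empirical measures and volumes therefore differ uniformly by $O(\sqrt{n\log m/m})=o(L^{-d})$ in expectation [18, Ch. 9]. By Chebyshev's inequality, with probability tending to $1$, every network with $\|g\|_{\mathbf z}\le M$ is moderate. This includes $f_{\rm ELM}$, so (2) gives the lower bound in (4).

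For (3), write $f_0=f_\rho1_{K_{t_*}}$ and $f_1=f_\rho-f_0$. Then $f_{\rm ELM}=g_0+g_1+g_2$, where the terms are the least squares fits to $f_0$, $f_1$, and the noise. We have $\mathbf E\|g_2\|_{\mathbf z}^2\le M^2n/m$. Theorem 1 gives

$$\mathbf E\|g_1-f_1\|_{\mathbf z}^2\le\mathbf E\|\Pi f_1-f_1\|_2^2\to0.$$

If $t_*\ge T$, then $g_0=0$. Otherwise $\|g_0\|_{\mathbf z}\le M$, and for $t_*<t<T$,

$$\|g_0\|_{\mathbf z}^2=\langle g_0,f_0\rangle_{\mathbf z}\le M\sup_{X\cap K_t}|g_0|+M^2\|1_{K_{t_*}\setminus K_t}\|_{\mathbf z}.$$

Apply Proposition 2 and let $t\downarrow t_*$. It follows that $\|\pi_Mf_{\rm ELM}-f_1\|_{\mathbf z}\to0$ in probability. The same uniform deviation bound holds for the functions $(\pi_Mg-f_1)^2$, and bounded convergence gives (3). ∎

### B. Remarks

1) Adding neurons enlarges the hypothesis space, so Theorem 1 answers (Q1). If $\liminf n/n_c\ge1$, every $f\in L^2(X)$ is approximated in the limit. If $\limsup n/n_c<1$, even the constant $1$ is not, whatever the output weights. In particular, a vanishing fraction of the $\binom{s+d}{d}$ neurons suffices.

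2) For $d=2$, the threshold is $n_c=4\sqrt2\,\pi^{-2}s^2(T/\log s)^{3/2}$. In every dimension, comparison with the inscribed and circumscribed balls gives
$$\frac{d+1}{2d}\le T\le\frac{d+1}{2d}\,d^{d/(d+1)}.$$

3) The loss disappears if the hidden parameters can be chosen. Take $b=1$ and $\omega=\varepsilon\mu$, where $\mu$ ranges over the multi-indices with $|\mu|\le k\le s$. As $\varepsilon\to0$, divided differences of these neurons produce all polynomials of degree at most $k$. Thus $n$ chosen neurons of the same degree attain the error $O(n^{-r/d})$ on $\mathcal F^r$ for every $t_*$.

## IV. Why Does the Affine Normal Flow Appear?

Let $x\in\partial K_t$ have outer normal $\mathbf n$ and principal directions $\mathbf p_l$. For $\ell>0$, define the linear map

$$A(x,\ell)z=\ell v\,z_d\,\mathbf n+\sum_{l<d}\sqrt{\ell v/\kappa_l}\;z_l\,\mathbf p_l,\qquad|\det A(x,\ell)|=\ell^{(d+1)/2}.\tag{5}$$

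The affine normal speed is exactly the speed for which this determinant takes the same value at every point. Both proofs compare $|A\Omega|/(2\pi)^d$ with the density $\Theta$ of the neurons. By (1), the two agree asymptotically when $\ell=t_*/L$.

For $x\in X$, the substitution $(\omega,b)=w(u,1-u\cdot x)$ has Jacobian $w^d$. Hence $\omega_j/(\omega_j\cdot x+b_j)$ has density

$$\frac1{d+1}\max\{|u|_\infty,\,1-u\cdot x\}^{-d-1}\quad\text{on }\{u\in\mathbf R^d_+:u\cdot x\le1\}.\tag{6}$$

We write $h_E$ for the support function of $E$, with $h_\emptyset=-\infty$, and put $h(t,\cdot)=h_{K_t}$ and $\mathbf 1=(1,\dots,1)$. The dot product on $\mathbf C^d$ is bilinear. Uniform assertions are proved along arbitrary sequences of degrees and admissible configurations, and we pass to subsequences freely.

Two standard facts will be used repeatedly.

- If plurisubharmonic (psh) functions $W_s$ are locally uniformly bounded above, their *upper limit* $W(z)=\sup\{\limsup W_s(z_s):z_s\to z\}$ is psh or identically $-\infty$. On compact sets, $\limsup\max W_s\le\max W$.
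- Let $S=\{0<\operatorname{Im}\sigma<\pi/2\}$. A function that is subharmonic near $\overline S$ and at most $Ce^{3|\sigma|/2}$ is bounded by the Poisson integral of its boundary values. The Poisson kernel decays like $e^{-2|\sigma|}$.

For real vectors $p,q$, the curve $p\cosh\sigma+q\sinh\sigma$ is real on the lower edge of $S$ and purely imaginary on the upper edge.

### A. Two Local Lemmas

*Lemma 2:* Let $E\subset\mathbf R^d$ be bounded and Jordan measurable with $|E|>0$, and let $\varepsilon>0$. Consider trigonometric polynomials $P$ on $\mathbf R^d/\mathbf Z^d$ with frequencies in $kE\cap\mathbf Z^d$. Let $w_1,\dots,w_J$ be independent uniform nodes. For large $k$, each statement below holds with probability at least $1-\exp(-k^c)$.

1) If $J\le(1-\varepsilon)|E|k^d$ and $w_0$ is fixed, some $P$ equals $1$ at $w_0$, vanishes at all nodes, and has coefficients with absolute sum at most $\exp(Ck^{15/16})$.
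2) If $J\ge(1+\varepsilon)|E|k^d$, every $P$ satisfies $\|P\|_\infty\le\exp(Ck^{15/16})\max_j|P(w_j)|$.

*Proof:* We prove 1) for any frequency set $\Gamma\subset[-Ck,Ck]^d$ with $\#\Gamma\ge J+k^{7d/8}$. Let $\mathcal Z$ be the space of polynomials vanishing at the nodes. For an orthonormal basis $(P_l)$ of $\mathcal Z$, put

$$\mathcal K(w)=\sum_l|P_l(w)|^2=\max\{|P(w)|^2:P\in\mathcal Z,\ \|P\|_2=1\}.$$

Partition the torus into equal cubes $Q$ of side comparable to $k^{-1/8}$. By translation invariance,

$$\mathbf E\int_Q\mathcal K=|Q|\,\mathbf E\dim\mathcal Z\ge ck^{3d/4}.$$

Deleting a node increases $\int_Q\mathcal K$ by a number in $[0,1]$. By McDiarmid's inequality, all these integrals exceed $1$ except with probability $\exp(-ck^{d/2})$.

In that case each $Q$ contains a point where some $P\in\mathcal Z$ of norm $1$ has modulus at least $1$. Within complex distance $Ck^{-1/8}$ of that point, $\log|P|\le Ck^{7/8}$. Cartan's estimate [19, Lect. 11] states that if $f$ is holomorphic with $|f(0)|\ge1$ and $\log|f|\le\Lambda$ on $|w|\le6$, then for $H\ge1$ we have $\log|f|\ge-CH\Lambda$ on $[-1,1]$ outside a set of length $Ce^{-H}$. Apply it with $H=k^{1/16}$ on every real line through the chosen point. We obtain $\mathcal K\ge\exp(-Ck^{15/16})$ outside a fraction $C\exp(-k^{1/16})$ of $Q$. Since the law of $\mathcal K(w_0)$ does not depend on $w_0$, this proves 1).

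For 2), put $l=\lceil k^{7/8}\rceil$ and $\Gamma=(kE\cap\mathbf Z^d)+\{0,\dots,l\}^d$, so that $\#\Gamma=(|E|+o(1))k^d$. Keep only $\#\Gamma-l^d$ nodes. By the first part and a union bound, they have Lagrange polynomials $\Lambda_j$ with frequencies in $\Gamma$ and sup norms at most $\exp(Ck^{15/16})$.

Let $\|P\|_\infty=1$. The products $P\tilde P$, where $\tilde P$ has frequencies in $\{0,\dots,l\}^d$, form a space of dimension greater than $l^d$. This space meets the span of the $\Lambda_j$ nontrivially. Thus, for some $\tilde P$ with $\|\tilde P\|_\infty=1$,

$$P\tilde P=\sum_jP(w_j)\tilde P(w_j)\Lambda_j .$$

By Bernstein's inequality, $|P|\ge1/2$ on a cube of side $c/k$. Lagrange interpolation in each variable shows that $\max|\tilde P|\ge(c/k)^{Cl}$ on that cube. This proves 2). ∎

The second lemma produces the set $\Omega$. Put $U(x)=\exp(x_d+|x'|^2/2)$. Its Legendre transform is

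$$\psi(\zeta)=\frac{|\zeta'|^2}{2\zeta_d}+\zeta_d\log\zeta_d-\zeta_d,\qquad\zeta_d>0.$$

For a unit vector $e\in\mathbf R^{d-1}$ and $|\alpha|<\pi/2$, an outer normal of $\Omega$ at the boundary point $(\sqrt2\cos\alpha\;e,\ \alpha+\sin\alpha\cos\alpha)$ is

$$q=(\sqrt2\cos^2\alpha\;e,\ \sin\alpha).\tag{7}$$

It turns monotonically with $\alpha$, so $\Omega$ is convex. These normals cover all directions except $\pm e_d$.

*Lemma 3:*

1) Let $W$ be psh on $\mathbf C^d$, with $W(z)\le U(\operatorname{Re}z)$ everywhere and $W\le0$ on $\mathbf R^d$. Then $W(iy)<1$ for all $y\in\Omega$ with $y'\ne0$.
2) Fix $q$ as in (7). Let $I(p,\vartheta)$ be the Poisson integral at $i\vartheta$ of the data $\psi(p\cosh\sigma+q\sinh\sigma)$ on the lower edge of $S$ and $0$ on the upper edge. For $p$ near $e_d$ and small $\vartheta\ge0$,
$$I(p,\vartheta)\le-1+h_\Omega(q)\vartheta+C(|p-e_d|^2+\vartheta^2).$$

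*Proof:* The function $\xi=\tanh(\sigma/2-i\pi/4)$ maps $S$ onto the lower half of the unit disc, and

$$\frac{d\xi}{d\sigma}=\frac{1-\xi^2}2,\qquad\cosh\sigma=\frac{2i\xi}{1-\xi^2},\qquad\sinh\sigma=i\,\frac{1+\xi^2}{1-\xi^2}.$$

For real $\sigma$ we have $\xi=\sin\alpha-i\cos\alpha$, where $\sin\alpha=\tanh\sigma$. Define

$$z(\sigma)=\Big(\sqrt2\,\xi e,\ \log\frac2{1-\xi^2}-\frac{1+\xi^2}2\Big),\qquad\zeta(\sigma)=(\sqrt2\sinh\sigma\;e,\ \cosh\sigma).$$

Substitution gives $U(\operatorname{Re}z)=2\exp((|\xi|^2-1)/2)/|1-\xi^2|$ and the following three properties.

(a) On the upper edge, $z$ is real and $\zeta$ is imaginary.

(b) On the lower edge, $\zeta=\nabla U(\operatorname{Re}z)$ and $\zeta_d=U(\operatorname{Re}z)$.

(c) Throughout the strip, $\zeta\cdot dz=d\zeta_d$.

For real $x$, the affine map $g_x(z)=x+(z',z_d-x'\cdot z')$ satisfies $U\circ g_x=U(x)U$. Writing $\xi=a-ib$ and $x=\operatorname{Re}z(\sigma)$, we find

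$$z(\sigma)=g_x(-iy),\qquad y=\big(\sqrt2\,be,\ \arg(1-\xi^2)+ab\big).\tag{8}$$

Fix $b=\cos\alpha$ with $0<\alpha<\pi/2$. As $a$ runs between $\pm\sin\alpha$, the coordinate $y_d$ runs continuously between $\pm(\alpha+\sin\alpha\cos\alpha)$. Hence every $y\in\Omega$ with $y'\neq0$ arises in (8) from some $e$ and some $\sigma\in S$.

For that $\sigma$ and $x$, the function $U(x)\,W\circ g_x^{-1}$ also satisfies the hypotheses of 1). By (a) and (b), its composition with $z(\cdot)$ is bounded by the harmonic function $\operatorname{Re}\cosh$. Put $\eta=(1-|\xi|^2)/2>0$. Since $|1-\xi^2|\ge2b$,

$$W(-iy)\le\frac{\operatorname{Re}\cosh\sigma}{U(x)}=\frac{b(1+|\xi|^2)}{|1-\xi^2|}\exp\eta\le(1-\eta)\exp\eta<1.$$

As $\Omega=-\Omega$, this proves 1).

For 2), take real $\sigma_0$ with $\tanh\sigma_0=\sin\alpha$, and put $x=\operatorname{Re}z(\sigma_0)$. The curves

$$\hat z(\sigma)=g_x^{-1}(z(\sigma_0+\sigma)),\qquad\hat\zeta(\sigma)=\frac{(Dg_x)^{\mathsf T}\zeta(\sigma_0+\sigma)}{U(x)}=e_d\cosh\sigma+q\sinh\sigma$$

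again satisfy (a)–(c). The harmonic function $\operatorname{Re}(\hat\zeta\cdot\hat z-\hat\zeta_d)$ has boundary values $\psi(\hat\zeta)$ and $0$, and it is $O(e^{3|\sigma|/2})$. Its value at $i\vartheta$ is therefore $I(e_d,\vartheta)$. By (c), (7), and (8),

$$\partial_\vartheta I(e_d,0)=\operatorname{Re}(iq\cdot\hat z(0))=h_\Omega(q).$$

Since $|q_d|<1$, the boundary data are smooth in $(p,\sigma)$, with all derivatives $O(e^{3|\sigma|/2})$. Hence $I$ is smooth up to $\vartheta=0$. Finally, $I(p,0)=\psi(p)$, $\psi(e_d)=-1$, and $\nabla\psi(e_d)=0$. Taylor's formula completes the proof. ∎

### B. Proof of Proposition 1

Put $X_\delta=[\delta,1-\delta]^d$. We choose $0<t_1<t_2<t_*$ with $t_1<T$, and $\delta<1/4$, such that

$$(1-2\delta)^d(t_*/t_2)^{(d+1)/2}>1.\tag{9}$$

For part 1), take $t_1>t$ and $\delta$ small. For part 2), first take $t_2$ with $1-T/t_2>\beta$, then $\delta$, and then $t_1$ so close to $T$ that $K_{t_1}\cap X_\delta=\emptyset$. In both cases, choose $0<t_0<t_1/2$ with $X_\delta\subset K_{2t_0}$.

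Define

$$F(\lambda)=e^{\delta\mathbf 1\cdot\lambda}\int_X\big(1+(1-2\delta)\lambda\cdot x/s\big)^s\,d\nu(x).$$

This function vanishes at the points $\lambda_j=s\omega_j/((1-2\delta)b_j)$. By (6), they have constant intensity $(1-2\delta)^d\Theta$ in $[0,s]^d$. Also,

$$\log|F(\lambda)|\le h_{X_\delta}(\operatorname{Re}\lambda)+C\min\{|\lambda|,|\lambda|^2/s\},\tag{10}$$

and the last term can be omitted on $\mathbf R^d_+$.

Put $\ell=t_2/L$ and $R_1=s^{1-t_1/t_2}$. Let $t(\lambda)$ be the point of $[t_0,t_1]$ nearest to $\ell\log(s/|\lambda|)$, and set $\Psi(\lambda)=h(t(\lambda),\lambda)$. We shall prove that, on suitable events and for large $s$,

$$\log|F|\le\Psi+L^2R_1\quad\text{on }\mathbf R^d_+.\tag{11}$$

*Step 1: Real bounds imply complex bounds.* Let $R=o(s)$, $D\ge0$, and $W_s(\zeta)=R^{-1}(\log|F(R\zeta)|-D)$. Suppose that $W_s\le h(\bar t,\cdot)+o(1)$ locally uniformly on the open positive orthant, for some $\bar t\in[t_0,t_1]$. We claim that the upper limit satisfies

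$$W(\zeta)\le h_{K_{\bar t}\cap X_\delta}(\operatorname{Re}\zeta).\tag{12}$$

Put $W^*(a)=\sup_{y\in\mathbf R^d}W(a+iy)$. By (10), $W^*\le h_{X_\delta}$. By the three lines theorem, $W^*$ is convex.

Let $a$ lie in the open orthant, and set $p=a/\cos\vartheta$ and $q=y/\sin\vartheta$. For $\vartheta$ near $\pi/2$, both $p\pm q$ lie in the open orthant. Apply the Poisson inequality to $W_s(p_s\cosh\sigma+q_s\sinh\sigma)$, where $p_s\to p$ and $q_s\to q$. Fatou's lemma and (10) give

$$W(a+iy)\le(h(\bar t,p)+C|q|)\cos\vartheta .$$

Letting $\vartheta\to\pi/2$ yields $W^*(a)\le h(\bar t,a)$.

If $W^*\not\equiv-\infty$, let $x$ be a subgradient at any $a\in\mathbf R^d$. The first bound on $W^*$ forces $x\in X_\delta$. The second, together with the symmetry of $K_{\bar t}$, forces $x\in K_{\bar t}$. Finally, $W^*(a)\le W^*(0)+a\cdot x\le a\cdot x$, which proves (12).

*Step 2: The events.* By (9), we can choose a finite symmetric set $\mathcal Q$ of vectors (7), and $\varepsilon>0$, such that

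$$\Omega^+=\{y:q\cdot y\le h_\Omega(q)+\varepsilon\text{ for all }q\in\mathcal Q\}$$

is bounded and $|\Omega^+|/|\Omega|$ is less than the left side of (9). Fix a small $r_0>0$ depending on $\mathcal Q$.

Choose a net of $O(L^C)$ points $R\mathbf n$, with $|\mathbf n|=1$ and $R_1\le R\le s$, that approximates every point of this annulus with relative error $L^{-2}$. For each net point, let $x_*$ be the point of $\partial K_{t(R\mathbf n)}$ with normal $\mathbf n$. Put

$$k=R\ell v,\qquad B=kA(x_*,\ell)^{-\mathsf T},\qquad w_j=B^{-1}\lambda_j-e_d.$$

Suppose that $B(e_d+[-r_0,r_0]^d)\subset[0,s]^d$. By (1) and (5), the expected number of $w_j$ in $[-r_0,r_0]^d$ exceeds $|\Omega^+|(kr_0/\pi)^d$ by a fixed factor. Given their number, these nodes are independent and uniform. Since $k\ge s^c$, Chernoff's bound and Lemma 2 give

$$\|P\|_\infty\le e^{o(k)}\max_{w_j\in[-r_0,r_0]^d}|P(w_j)|\tag{13}$$

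for all $P(w)=\sum P_ye^{-iky\cdot w}$ with $y\in\Omega^+\cap\frac{\pi}{kr_0}\mathbf Z^d$. With probability at least $1-\exp(-s^c)$, this holds at all such net points. We work on these events.

*Step 3: Rescaling at a touching point.* Suppose that (11) fails along a sequence, and let $D=\sup_{\mathbf R^d_+}(\log|F|-\Psi)$. By (10) and the choice of $t_0$, the supremum is attained at a point $\lambda_0$ with

$$cL^2R_1\le|\lambda_0|\le s^{1-2t_0/t_2}.$$

Assume that $t(\lambda_0)\to\bar t$ and $\lambda_0/|\lambda_0|\to\bar{\mathbf n}$. Step 1 with $R=|\lambda_0|$ gives $h(\bar t,\bar{\mathbf n})\le h_{K_{\bar t}\cap X_\delta}(\bar{\mathbf n})$. Thus the unique point of $\partial K_{\bar t}$ with normal $\bar{\mathbf n}$ belongs to $X_\delta$. If a coordinate of $\bar{\mathbf n}$ vanished, the same coordinate of this point would vanish by symmetry. Hence $\bar{\mathbf n}$ lies in the open orthant, and (13) holds at the net point $R\mathbf n$ nearest to $\lambda_0$.

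Using the data of this net point, define

$$G(\zeta)=F(B\zeta)\exp(-D-x_*\cdot B\zeta-k\zeta_d).$$

At $\mathbf n$, the support function has gradient $x_*$, tangential Hessian $\operatorname{diag}(1/\kappa_l)$, and time derivative $-v$. On any fixed set $\{\zeta_d\ge c,\ |\zeta'|\le C\zeta_d\}$, the vector $B\zeta$ lies in the orthant for large $s$, and Taylor's formula gives

$$k^{-1}\big(\Psi(B\zeta)-x_*\cdot B\zeta\big)\to\frac{|\zeta'|^2}{2\zeta_d}+\zeta_d\log\zeta_d .$$

The convergence is locally uniform, and the left side is at most $C|\zeta|^{3/2}$. Thus $k^{-1}\log|G|\le\psi+o(1)$ locally uniformly on this set. Moreover, $w_0=B^{-1}\lambda_0-e_d\to0$ and $k^{-1}\log|G(e_d+w_0)|\to-1$. For imaginary $\zeta$, (10) gives

$$k^{-1}\log|G(\zeta)|\le CL(R/s)^{1/2}|\zeta|^{3/2}=o(1)|\zeta|^{3/2}.$$

Apply the Poisson inequality and Lemma 3 with $p=(e_d+w)/\cos\vartheta$. For a sufficiently large constant $C_1$, the function $G_1(w)=G(e_d+w)\exp(k-C_1k\,w\cdot w)$ satisfies

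$$k^{-1}\log|G_1(w+i\vartheta q)|\le h_\Omega(q)\vartheta+C\vartheta^2-|w|^2+o(1)\tag{14}$$

for $q\in\mathcal Q$, $w\in[-2r_0,2r_0]^d$, and $0\le\vartheta\le r_0$. It vanishes at the nodes, while $|G_1(w_0)|=e^{o(k)}$.

*Step 4: The contradiction.* Let $\chi_0$ be a smooth cutoff supported in $(-r_0,r_0)^d$ and equal to $1$ near $0$. For $y\notin\Omega^+$, choose $q\in\mathcal Q$ with $q\cdot y>h_\Omega(q)+\varepsilon$. With $H(w)=G_1(w)e^{iky\cdot w}$, we have

$$\frac d{d\vartheta}\int\chi_0(w)H(w+i\vartheta q)\,dw=-i\int(q\cdot\nabla\chi_0)(w)\,H(w+i\vartheta q)\,dw.$$

For $\vartheta$ up to a small fixed $\vartheta_1$, (14) bounds $|H(w+i\vartheta q)|$ by $\exp\{k(-\varepsilon\vartheta/2-|w|^2+o(1))\}$. Integrating over $[0,\vartheta_1]$ gives $|\int\chi_0H|\le e^{-ck}$.

By (14) and Cauchy's estimate on discs of radius $1/k$, each derivative of $G_1$ of fixed order in a direction of $\mathcal Q$ is at most $e^{o(k)}$ on $[-r_0,r_0]^d$. Integration by parts therefore also gives $|\int\chi_0H|\le e^{o(k)}|y|^{-d-1}$.

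These two bounds show that the Fourier coefficients of $\chi_0G_1$ outside $\Omega^+$ have absolute sum at most $e^{-ck}$. Hence $\chi_0G_1=P+O(e^{-ck})$ with $P$ as in (13). This $P$ is $O(e^{-ck})$ at the nodes and has modulus $e^{o(k)}$ at $w_0$, contradicting (13). This proves (11).

*Step 5: Conclusion.* By (11), Step 1 applies with $R=L^3R_1$, $D=0$, and $\bar t=t_1$. Put $E=K_{t_1}\cap X_\delta$.

In part 1), $E\neq\emptyset$. Fix real vectors $a,y$ and consider

$$\log|F(iy+wa)|-h_E(a)\operatorname{Re}w$$

on the half-disc $|w|\le R$, $\operatorname{Re}w\ge0$. On the arc, which has harmonic measure $O(1/R)$ from $w=1$, it is at most $o(R)$ by (12). On the diameter it is at most $C(1+|w|^2)/s$, which contributes $O(R/s)$ at $w=1$. Hence $\log|F(a+iy)|\le h_E(a)+o(1)$.

By the Paley–Wiener–Schwartz theorem, every weak-$*$ limit of the measures $\nu$ is supported in $\{x:\delta\mathbf 1+(1-2\delta)x\in E\}$. For small $\delta$, this set lies in $K_t$. This proves 1).

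In part 2), $E=\emptyset$, so $R^{-1}\log\sup_{|\lambda|_\infty\le R}|F(\lambda)|\to-\infty$. For $|\mu|\le R$, the coefficient of $\lambda^\mu$ in $e^{-\delta\mathbf 1\cdot\lambda}F(\lambda)$ is $\int x^\mu d\nu$ times a number that is at least $(4R)^{-|\mu|}$. By Cauchy's estimate, these moments are uniformly $O(e^{-CR})$ for every $C$.

By Jackson's theorem, each $f\in\mathcal F^r$ is within $CR^{-r}$ of a polynomial of degree at most $R$. This polynomial is bounded on $X$, so its coefficients have absolute sum at most $C^R$. Hence $|\int f\,d\nu|\le CR^{-r}\le Cs^{-r\beta}$. ∎

### C. Proof of Proposition 2

For part 1), put $\beta=0$ and $N=L^{1/4}$, and choose $t_1\in(t_*,t)$. For part 2), put $N=s^\beta$ and choose $t_1\in((1-\beta)t_*,T)$. In both cases, choose $t_2>t_*$ with $(1-\beta)t_2<t_1$, and then a small $\delta$ with

$$(1-2\delta)^{-d}(t_*/t_2)^{(d+1)/2}<1.\tag{15}$$

Substitute $\delta\mathbf 1+(1-2\delta)x$ for the input. The original cube becomes a neighborhood of $X$, and the network takes the form

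$$g=\sum_jc_j\varphi_j,\qquad\varphi_j(x)=(1+u_j\cdot x)^s,\qquad u_j\in[0,1/\delta]^d.$$

By (6), for $x\in X$ the vector $u_j/(1+u_j\cdot x)$ has uniformly bounded density. This density tends to $(1-2\delta)^{-d}/(d+1)$ as its argument tends to $0$ in the orthant.

*Step 1: A barrier.* Fix a small $c_0>0$. Since $(1-\beta)t_2<t_1$, there are $t_0\in(0,t_1)$ and a smooth function $\chi$ on $[t_0,T]$ such that:

- $\chi=0$ on $[t_1,T]$ and $\chi(t_0)>1-\beta$;
- $-1/t_2\le\chi'<0$ on $[t_0,t_1)$;
- $|\chi'|\le c_0$ wherever $\chi\ge1-\beta$.

Let $\tau(x)$ be the time at which $\partial K_t$ passes through $x$, with $\tau(0)=T$. Define the smooth function

$$\Phi(x)=Ns^{\chi(\tau(x))},\qquad x\in K_{t_0}.$$

We shall prove that, on suitable events and for large $s$, every moderate network satisfies

$$|c_j\varphi_j|\le e^{\Phi}\quad\text{on }K_{t_0},\text{ for all }j.\tag{16}$$

Let $x_j^*$ maximize $\log|\varphi_j|-\Phi$ on $K_{t_0}$. By symmetry, we may choose it in $X$, as a measurable function of $u_j$. Put $k_j=\Phi(x_j^*)$. Comparison with $x=0$ gives $k_j\le Cs$, so $x_j^*$ stays a fixed distance from $\partial K_{t_0}$. Hence

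$$k_j\nabla\log\Phi(x_j^*)=\frac{su_j}{1+u_j\cdot x_j^*}.\tag{17}$$

We always have $|\nabla\log\Phi|\le CL$. If $k_j>s/L^2$, then $\chi(\tau(x_j^*))=1-\beta+o(1)$, so $c\le|\chi'(\tau(x_j^*))|\le2c_0$. Thus (17) implies

$$\max\{N,\ cs|u_j|/L\}\le k_j\le Cs/L.\tag{18}$$

*Step 2: Local coordinates.* Put $\ell_j=1/(L|\chi'(\tau(x_j^*))|)\in[t_2/L,\infty]$. We distinguish two cases.

- If $\ell_j\le L^{-1/2-1/(8d)}$, let $A_j=A(x_j^*,\ell_j)$ and $U_j=U$.
- Otherwise, let $A_j$ be $L^{-1/2-1/(4d)}$ times the identity, and let $U_j\equiv1$.

In both cases, uniformly for bounded real $z$,

$$\Phi(x_j^*+A_jz)=k_j\,(U_j(z)+o(1)).\tag{19}$$

In the first case, this follows from $L\ell_j^2\to0$ and

$$\tau(x_j^*+A_jz)=\tau(x_j^*)-\ell_j(z_d+|z'|^2/2)+O(\ell_j^{3/2}).$$

In the second, it follows because $\log\Phi$ has gradient $O(L^{1/2+1/(8d)})$ at $x_j^*$ and Hessian $O(L)$. We also have

$$\|A_j\|\to0,\qquad\|A_j^{-1}\|\le CL,\qquad|\det A_j|\ge(t_2/L)^{(d+1)/2}.$$

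Define the local frequencies

$$\zeta_{jl}=\frac{sA_j^{\mathsf T}u_l}{k_j(1+u_l\cdot x_j^*)},\qquad\mathcal I_j=\{l:\zeta_{jl}\in[-16,16]^d\}.$$

By (17), $|\zeta_{jj}|\le1$ for large $s$, so $j\in\mathcal I_j$.

*Step 3: The events.* Given $u_j$, the points $\zeta_{jl}$ with $l\ne j$ are independent. Their total intensity on $[-16,16]^d$ is at most $(1-3\varepsilon)|\Omega|(k_j/2\pi)^d$ for some fixed $\varepsilon>0$. If $k_j\le s/L^2$, the relevant values of $u_l/(1+u_l\cdot x_j^*)$ are $O(1/L)$, and the bound follows from (1) and (15). If $k_j>s/L^2$, it follows from the bounded density and $\ell_j\ge1/(2c_0L)$, provided $c_0$ is small.

We can add fictitious points to make the intensity constant on this box, by moving points that fall outside it into it with suitable probability. This is possible because $k_j^d=o(n)$.

Fix a compact Jordan measurable set $\Omega^-\subset\Omega\setminus\{y'=0\}$ with $|\Omega^-|>(1-\varepsilon)|\Omega|$. Apply Chernoff's bound and Lemma 2. Except with conditional probability $\exp(-k_j^c)$, we have $\#\mathcal I_j\le Ck_j^d$, and there is a finite sum $P(\zeta)=\sum_{y\in\Omega^-}P_ye^{ik_jy\cdot\zeta}$ with

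$$P(\zeta_{jj})=1,\qquad P(\zeta_{jl})=0\ \ (l\in\mathcal I_j\setminus\{j\}),\qquad\sum|P_y|\le e^{o(k_j)}.\tag{20}$$

By (18), the probability of failure for some $j$ is at most $C\Theta L^d\exp(-N^c/2)$, which tends to $0$. By (1) and Markov's inequality, with probability tending to $1$ we also have

$$\sum_le^{-s|u_l|/L^2}\le L^{2d},\qquad\min_ls|u_l|\ge L^{1/2}.\tag{21}$$

We work on the intersection of these events.

*Step 4: The largest term cannot be cancelled.* Suppose that (16) fails along a sequence. Choose $j$ to maximize $D=\log|c_j\varphi_j(x_j^*)|-k_j$. Then $D>0$, and $|c_l\varphi_l|\le e^{D+\Phi}$ on $K_{t_0}$ for every $l$. We may assume that the same case of Step 2 occurs throughout. Write $k=k_j$ and $\zeta_l=\zeta_{jl}$, and put

$$f_l(z)=e^{-D}c_l\varphi_l(x_j^*+A_jz)=a_l(1+k\zeta_l\cdot z/s)^s,\qquad|a_l|\le|a_j|=e^k.$$

Since $k|\zeta_l|/s\le C\|A_j\|\to0$, we have, uniformly in $l$ and in bounded complex $z$,

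$$|f_l(z)|=|a_l|\exp\{k\zeta_l\cdot\operatorname{Re}z+o(k|\zeta_l|)\}.$$

Fix $\eta\in(0,1]$ and compare $z$ with the real point $\operatorname{Re}z+\eta\zeta_l/|\zeta_l|$. By (19),

$$k^{-1}\log|f_l(z)|\le\max_{|x-\operatorname{Re}z|\le\eta}U_j(x)-\frac\eta2|\zeta_l|+o(1).\tag{22}$$

Since $k|\zeta_l|\ge cs|u_l|/L$, (21) gives $\sum_le^{-\eta k|\zeta_l|/4}\le L^{2d}=e^{o(k)}$. Letting $\eta\to0$, we see that the upper limit $W$ of $W_s=k^{-1}\log|\sum_lf_l|$ satisfies $W(z)\le U_j(\operatorname{Re}z)$.

Because $g$ is moderate, $W_s\le o(1)$ on every bounded real set, outside a subset of volume $CL^{-d}/|\det A_j|=o(1)$. Let all $\operatorname{Im}z_l$ be small and nonzero. Apply the Poisson inequality on a unit half-disc in each variable. The harmonic measure has bounded density on the diameter and mass $O(|\operatorname{Im}z_l|)$ on the arc. Hence $W(z)\le C|\operatorname{Im}z|$ locally, and the submean inequality gives $W\le0$ on $\mathbf R^d$.

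If $U_j=U$, Lemma 3 now applies. If $U_j\equiv1$, then $W$ is bounded above, hence constant, hence nonpositive. In either case, $|\sum_lf_l(iy)|\le e^{(1-c)k}$ for $y$ in a fixed neighborhood of $\Omega^-$.

On the unit ball, $U_j<3$. Thus (22) with $\eta=1$ shows that the terms with $l\notin\mathcal I_j$ contribute at most $e^{-k+o(k)}$. On that neighborhood we obtain

$$\Big|\sum_{l\in\mathcal I_j}a_l(1+ik\zeta_l\cdot y/s)^s\Big|\le e^{(1-c)k}.\tag{23}$$

To replace the powers by exponentials, let $Y$ have density $x^se^{-x}/s!$ on $(0,\infty)$. The binomial formula gives

$$\mathbf E(1+w/Y)^s=\sum_{p=0}^s\frac{w^p}{p!}.$$

For $|w|\le Ck=o(s)$, the right side is $e^w+O(e^{-s})$. For fixed $\eta>0$, the event $|Y-s|>\eta s$ contributes to the left side at most

$$\int_{x>0,\ |x-s|>\eta s}\frac{(x+Ck)^se^{-x}}{s!}\,dx\le e^{Ck}\,\mathbf P(|Y-s|>\eta s/2)\le e^{-cs}.$$

Taking $\eta$ small and averaging (23) over the points $sy/Y$ therefore gives

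$$\Big|\sum_{l\in\mathcal I_j}a_le^{ik\zeta_l\cdot y}\Big|\le e^{(1-c)k},\qquad y\in\Omega^-.$$

Multiply the sum by $P_y$ and add over $y$. By (20), $|a_j|\le e^{(1-c)k+o(k)}$, contradicting $|a_j|=e^k$. This proves (16).

*Step 5: Conclusion.* By (16), $|c_l\varphi_l|\le e^N$ on $K_{t_1}$ for all $l$.

In part 1), let $x$ correspond to an original input in $X\cap K_t$. For small $\delta$, the point $(|x_1|+\delta,\dots,|x_d|+\delta)$ lies in $K_{t_1}$. Comparing each term at the two points and using (21), we get

$$|g(x)|\le e^N\sum_le^{-cs|u_l|}\le L^{2d}\exp(L^{1/4}-cL^{1/2})\to0.$$

In part 2), fix $\eta>0$ with $\eta\mathbf 1\in K_{t_1}$. Then $|g|\le ne^N$ on the complex polydisc $|z|_\infty\le\eta$. On $[0,\eta/2]^d$, the Taylor polynomial of degree $[4N]$ approximates $g$ within $ne^N2^{-[4N]}\le e^{-N}$. Returning to the original coordinates completes the proof. ∎

## V. Conclusion

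A polynomial ELM does not need to span all polynomials of its degree. We showed that: 1) it becomes consistent at a sharp threshold of order $s^d/(\log s)^{(d+1)/2}$; 2) below the threshold, its blind region is given by the affine normal flow of a cube; and 3) above the threshold, the extinction time of the flow determines the exact exponents of approximation and learning.

These results are asymptotic and assume exact arithmetic. We have not determined the width of the transition window, the factors hidden in the $o(1)$ exponents, or a closed form for $T$. It also remains open how Tikhonov regularization changes the blind region.
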